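# Zigzag GRPO: Mode-Blind Vector-Field Editing

Claude

*Autonomous unpublished manuscript*

# Escaping Reasoning Ruts with the Learning Rate Alone

## Abstract

Group Relative Policy Optimization (GRPO) induces a collision field that concentrates a policy on one correct reasoning mode. G²RPO reverses this field by clustering rollouts and rewarding rare clusters. We show that, in the same softmax model, the modes need not be identified at all. The unmodified mean-field GRPO update, with step sizes alternating between $-b$ and $+a$, keeps every correct mode whose share is at least $1/b-1/a$, while the error decays geometrically. We also find the exact cost of ignoring modes. With $K$ correct modes and steps bounded by $H\le1$, the best net speed that retains them all is an explicit constant $v^\star\approx H^2/(2K)$. For sampled groups with $n$ correct rollouts and small alternating steps, the shares of the correct modes converge in law to a Dirichlet distribution of total concentration $n-2$. Three correct rollouts therefore suffice in this regime, and two do not. The law extends to policies with shared features, where it discounts paraphrases without any clustering.

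## 1. Introduction

In reinforcement learning with verifiable rewards (RLVR), all correct responses earn the same reward, yet GRPO (Shao et al., 2024) favors those that are already likely. Rad et al. (2026a) describe this through the bad mass $p$ and the distributions $y$ and $z$ within the good and bad modes. In internal time,

$$
\frac{dy}{d\tau}=V(y),\qquad \frac{dz}{d\tau}=-V(z),\qquad \frac{d}{d\tau}\log\frac{1-p}{p}=L_y+L_z,
$$

where $L_y=\|y\|_2^2$ and $V(y)=y\odot y-L_y\,y$ is the *collision field*. Generically, $y$ converges to a vertex, a *reasoning rut*. Their remedy, G²RPO, needs an embedding model and a clustering rule to decide which rollouts share a mode. They set aside bonuses that treat all correct rollouts alike, because these only rescale $V$ (their Eq. (39)).

This leaves a question: *Can a learner that sees only the rewards become accurate and stay diverse, and what exactly does it lose by not seeing the modes?*

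The third equation suggests a route. The speed of learning is itself a measurement of concentration, and a backward step followed by a forward step acts on that measurement.

Our results concern one prompt, a softmax policy over finitely many modes, a noiseless binary verifier, and plain gradient steps without clipping or KL regularization.

**Contributions.**

- **A floor for every mode.** A period-two schedule protects each correct mode above an explicit level that does not depend on the number of modes (Theorem 4.2). One explicit schedule sends $p$ to zero and $y$ to uniform from every initial policy (Corollary 4.3).

- **The exact price of mode-blindness.** We determine the optimal error exponent over all bounded mode-blind rules that retain every correct mode (Theorem 4.5).

- **A Dirichlet law for finite groups.** We find the long-run law under sampling noise, including its threshold at three correct rollouts (Theorem 5.2). A single training run can reach this law while its error tends to zero (Theorem 5.3).

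## 2. Related Work

**Diversity Collapse in RLVR.** Winner-take-all behavior under gradient flow is analyzed by Rad et al. (2026a,b) and Sinha et al. (2026). The latter conclude that the objective must change to prevent it. Our results show that this conclusion does not extend to discrete signed steps. Existing remedies distinguish among correct responses, through frequencies (Rad et al., 2026a; Sinha et al., 2026), representations (Hou et al., 2026), or a replay buffer of modes (d'Aliberti et al., 2026).

**Alternating Steps and Gradient Regularization.** The mechanism we use is known. Discretization implicitly penalizes the gradient norm (Barrett & Dherin, 2021). Karakida et al. (2023) showed that an ascent–descent pair, as in flooding (Ishida et al., 2020), is a finite-difference step on that penalty. Shugart & Altschuler (2025) use negative step sizes in min–max optimization. Li (2025) relates the size of a softmax update to the collision probability.

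**Sharpness-Aware RLVR.** The closest work is Flat-RLVR (Kim et al., 2026). Its Proposition 4.5 states that, if a cumulative flatness correction dominates a residual, gaps among correct responses grow no more than under GRPO. We prove a permanent floor, convergence to uniform, and the optimal rate, with no hypothesis on the trajectory. Compagnoni et al. (2023) compute stationary laws for sharpness-aware diffusions on quadratic losses. Our stationary law is for the nonlinear softmax dynamics.

## 3. Mode-Blind GRPO as a Sequence of Signed Steps

Let there be $K\ge2$ good modes with logits $\theta\in\mathbb R^K$ and $M\ge1$ bad modes with logits $\zeta\in\mathbb R^M$. With $\Phi(\theta)=\log\sum_j e^{\theta_j}$,

$$
y=\operatorname{softmax}(\theta),\qquad z=\operatorname{softmax}(\zeta),\qquad \Lambda:=\log\frac{1-p}{p}=\Phi(\theta)-\Phi(\zeta).
$$

We write $u=\mathbf 1/K$ and $q=\min_j y_j$.

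**Mode-Blind Edits.** An advantage rule is *mode-blind* if it gives one value $c_g$ to all correct rollouts and one value $c_b$ to all incorrect ones. These values may change over time. With learning rate $\eta$, the expected update is

$$
\theta\leftarrow\theta+h\,y,\qquad \zeta\leftarrow\zeta-h\,z,\qquad h=\eta\,p(1-p)(c_g-c_b). \tag{1}
$$

A mode-blind rule thus amounts to a *schedule* $h_0,h_1,\dots$ of signed steps in internal time. Standard GRPO has $h=\eta\sqrt{p(1-p)}$. If $S_t=\sum_{i<t}h_i$ denotes the net progress, the average logits satisfy

$$
\bar\theta(t)=\bar\theta(0)+S_t/K,\qquad \bar\zeta(t)=\bar\zeta(0)-S_t/M. \tag{2}
$$

**Two Obstructions.** A successful schedule needs both negative steps and discreteness.

**Proposition 3.1** (Collapse without signs or without discreteness). *Suppose $y(0)$ has a unique largest coordinate. Assume either that all $h_t\ge0$, or that (1) runs in continuous time with a locally integrable rate $h(t)$ of any sign. Then $p\to0$ forces $y$ to converge to a vertex.*

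The proof is in Appendix A.1.

## 4. Zigzag GRPO: Vector-Field Editing via Alternating Steps

**The Zigzag Pair.** A *pair* is a step $-b$ followed by a step $+a$, where

$$
0<b\le a\le\min\{1,2b\},\qquad \mu:=\frac1b-\frac1a,\qquad\text{so that } a-b=ab\mu. \tag{3}
$$

For intuition, note that $\nabla\Lambda=(y,-z)$ has squared norm $L_y+L_z$. To second order, a pair is a gradient step of size $ab$ on $\mu\Lambda-\frac12(L_y+L_z)$. The proofs use the following exact inequality in place of this expansion.

**Lemma 4.1** (One-pair inequality). *Define $\ell$ by $e^{-b\ell}=\sum_i y_ie^{-by_i}$. Then $1/K\le\ell\le1$, and the distribution $y''$ after one pair satisfies*

$$
y_j''\ \ge\ y_j\exp\{ab\,(y_j-\mu)(\ell-y_j)\}\qquad\text{for every } j. \tag{4}
$$

**Effect in Mean-Field.** The factor $y_j-\mu$ creates a floor that shares cannot cross.

**Theorem 4.2** (Accuracy with a floor). *Repeat a pair satisfying (3), from any initial logits. For all $k\ge0$:*

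1. *If $y_j(0)\ge\mu$, then $y_j(2k)\ge\mu$.*
2. *With $C_0=(M/K)\,e^{\max_i\zeta_i(0)-\bar\theta(0)}$,*
$$p(2k)\le C_0\exp\{-k(a-b)(1/K+1/M)\}.$$
3. *If $q_0:=q(0)>\mu$, then $y\to u$, and*
$$1/K-q(2k)\le\big(1-ab\,q_0(q_0-\mu)\big)^k\,(1/K-q_0).$$

*If $\mu>1/K$, then $u$ is a repelling fixed point of the pair.*

The first claim holds even if other modes are being lost. Letting $\mu$ decrease gives a schedule that requires no knowledge of the instance.

**Corollary 4.3** (One schedule for every rut). *Under the schedule*

$$-\tfrac12,\ 1,\ -\tfrac34,\ 1,\ -\tfrac56,\ 1,\ \dots$$

*we have $y(t)\to u$ and $p(t)=O\big(t^{-(1/K+1/M)/2}\big)$, for all $K$, $M$ and initial logits.*

The proofs are in Appendices A.2 and A.3.

**What Is Clustering Worth?** Near $u$, a step multiplies deviations by $1+h/K$. For a suitable measure of imbalance, this local multiplier is a global lower bound. Label the two smallest shares $y_1\le y_2$, and set

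$$
\Gamma=\Big(\prod_j y_j\Big)^{1/K}\Big(\frac1{y_1}-\frac1{y_2}\Big).
$$

**Lemma 4.4** (Global multiplier bound). *A step with $|h|\le1$ takes $\Gamma$ to a value at least $(1+h/K)\,\Gamma$.*

For a step bound $0<H\le1$, define

$$
v^\star=\frac{-H\log(1-H^2/K^2)}{\log\frac{K+H}{K-H}}=\frac{H^2}{2K}\Big(1+O\Big(\frac{H^2}{K^2}\Big)\Big),\qquad E^\star=\Big(\frac1K+\frac1M\Big)v^\star .
$$

**Theorem 4.5** (Exact speed limit). *Suppose the two smallest coordinates of $y(0)$ are distinct.*

1. *There is a constant $C$ such that, for every schedule with $|h_t|\le H$ and every $t$,*
$$\Lambda(t)\le E^\star t+\Big(2+\frac KM\Big)\log\frac1{q(t)}+C .$$
2. *For every $E<E^\star$, some schedule with values $\pm H$ has $y(t)\to u$ and $\lim_t\Lambda(t)/t>E$.*

*Hence $E^\star$ is the supremum of $\limsup_t t^{-1}\log(1/p(t))$ over all schedules bounded by $H$ with $\inf_tq(t)>0$.*

The proofs are in Appendix B. Since (1) is deterministic, the bound also covers schedules chosen by feedback.

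The period-two schedule with $a=H$ and $\mu\uparrow1/K$ has net speed approaching $H^2/(2(K+H))$, which is nearly optimal. In the mean-field analysis of G²RPO, all internal time counts as progress. Knowing the modes is therefore worth a factor $H/v^\star\approx2K/H$ in the error exponent, while the attainable limit is the same.

## 5. Finite Groups: A Dirichlet Law

**Sampled Updates.** We use groups with $n\ge1$ correct and $m\ge1$ incorrect rollouts. Forming such a group requires only the rewards.

---

**Algorithm 1** Zigzag GRPO update for one prompt

**Require:** quotas $n,m$; signed step $h_t$

1. Sample from the current policy, keeping the first $n$ correct and the first $m$ incorrect rollouts.
2. Compute the usual group-normalized advantages, $\sqrt{m/n}$ and $-\sqrt{n/m}$.
3. Take a GRPO step with learning rate $h_t(n+m)/\sqrt{nm}$.

---

The advantages sum to zero, so this is update (1) with $y,z$ replaced by their empirical versions $\hat y,\hat z$. Large groups inherit the mean-field guarantee.

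**Proposition 5.1** (Large groups). *Assume (3), $0<\mu\le1/(4K)$, $q(0)\ge2\mu$, and $n,m\ge72(ab\mu^2)^{-2}\log(8N/\delta)$. With probability at least $1-\delta$, for all $k\le N$,*

$$q(2k)\ge2\mu,\qquad p(2k)\le C_0\,e^{-7k(a-b)/(8K)}.$$

**Shared Features.** For small groups, noise and anti-collision act on the same time scale. We solve this regime in a wider model. Give each response a logit $\langle w,\phi_j\rangle$ and train $w$. Assume that the features $\phi_j$ are linearly independent unit vectors, and that correct features are orthogonal to incorrect ones. If $Q,Q'$ are the Gram matrices of the two blocks, Algorithm 1 gives

$$
\theta\leftarrow\theta+hQ\hat y,\qquad \zeta\leftarrow\zeta-hQ'\hat z. \tag{5}
$$

The mode model is the case of identity matrices. Define

$$
\gamma=\frac1{\mathbf 1^\top Q^{-1}\mathbf 1},\qquad \omega=\gamma\,Q^{-1}\mathbf 1,
$$

and define $\gamma',\omega'$ likewise from $Q'$. The entries of $\omega$ sum to one. When they are positive, $\omega$ minimizes the expected similarity $y^\top Qy$ over the simplex. For a similarity matrix, it is the maximum-diversity distribution of Leinster & Meckes (2016).

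**Theorem 5.2** (Dirichlet law). *Run (5) with steps $-h,+h,-h,+h,\dots$ from any initial logits. For each $s\ge0$, the value of $y$ after $\lfloor s/h^2\rfloor$ pairs converges in law, as $h\to0$, to $Y(s)$, where $Y$ is a diffusion on the open simplex. As $s\to\infty$:*

1. *If $n\ge3$ and all $\omega_j>0$, then*
$$Y(s)\ \Rightarrow\ \operatorname{Dirichlet}\big((n-2)\,\omega\big).$$
2. *Otherwise, $\min_jY_j(s)\to0$ in probability.*

This schedule makes no net progress. Progress can be added without changing the limit.

**Theorem 5.3** (Accuracy and diversity in one run). *Let $n,m\ge3$, and let $\omega,\omega'$ be positive. There is a deterministic schedule with $|h_t|\le1$ such that, from every initial policy,*

$$p(t)\to0\ \text{ in probability},\qquad y(t)\Rightarrow\operatorname{Dirichlet}\big((n-2)\,\omega\big).$$

*In the mode model, one schedule works for all $K$, $M$ and $n,m\ge3$.*

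All three results are proved in Appendix C.

**Effective Number of Modes.** In the mode model $\omega=u$, and the Dirichlet second moments give

$$
\frac1{\mathbb E\,L_y}\ \longrightarrow\ \frac{K(n-1)}{K+n-2}.
$$

This tends to $K$ for large groups and to $n-1$ when there are many modes. In particular, groups of six rollouts prevent collapse for every $K$.

**Families Without Clustering.** Suppose correct responses form families of sizes $N_c$, with feature similarity $\sigma\in(0,1)$ inside a family and $0$ across families. Then $(Q^{-1}\mathbf 1)_j=1/(1+(N_c-1)\sigma)$ for $j$ in family $c$. The limiting mean mass of that family is proportional to

$$
\frac{N_c}{1+(N_c-1)\sigma}\in[1,\,1/\sigma).
$$

For $\sigma=0.9$, mean family masses differ by less than $12\%$, however many paraphrases each family contains. Maximizing entropy over correct responses would instead give masses proportional to $N_c$.

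## 6. Conclusion and Limitations

The collision field can be reversed using rewards alone. Identifying modes increases the speed, by a factor that Theorem 4.5 determines exactly. With finite groups, the number of correct rollouts sets the long-run diversity.

**Model Scope.** We report no experiments. Adaptive optimizers, token-level policies, and features shared between correct and incorrect responses are not covered.

**Sampling Cost.** Our rates count updates. Filling the quota of incorrect rollouts takes about $m/p$ samples.

**Small Groups.** Theorem 5.3 gives no rate, and its schedule is obtained by a diagonal construction. The failure at $n\le2$ is proved only for small alternating steps.

## Impact Statement

This work is theoretical. Negative steps temporarily reinforce incorrect responses, so a practical implementation would need to validate its checkpoints.

## A. Mean-Field Dynamics of Signed Steps

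We use three elementary facts about update (1).

- **Order.** A step with $|h|\le1$ preserves the order within each block. Indeed, $\theta_i>\theta_j$ implies $0<y_i-y_j=y_i(1-e^{\theta_j-\theta_i})<\theta_i-\theta_j$.
- **Log-odds.** A step changes $\Lambda$ by at most $2|h|$.
- **Linearization.** A step fixes the uniform distributions. Its derivative there, on centered logits, is $(1+h/K)I$ in the good block and $(1-h/M)I$ in the bad block.

### A.1. Proof of Proposition 3.1

Suppose all steps are nonnegative. Then $p\to0$ forces $S_t\to\infty$. Let $i$ be the initial leader, and put $d_j=\theta_i-\theta_j$ for $j\ne i$. By induction, each step increases $d_j$ by

$$h\,y_i(1-e^{-d_j})\ge h\,(1-e^{-d_j(0)})/K .$$

Hence every $d_j\to\infty$.

In continuous time, the state lies on the unit-rate trajectory at time $S(t)=\int_0^th$. Along that trajectory, $\Lambda$ has derivative $L_y+L_z\in(0,2]$, so $p\to0$ again forces $S(t)\to\infty$. For positive times on that trajectory, $d_j$ has derivative at least $(1-e^{-d_j(0)})/K$. ∎

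### A.2. Proof of Lemma 4.1

Since $e^{-by_i}\ge e^{-b}$, we have $\ell\le1$. Concavity of $xe^{-bx}$ on $[0,1]$ gives $\sum_iy_ie^{-by_i}\le e^{-b/K}$, so $\ell\ge1/K$.

Put $r_i=e^{b(\ell-y_i)}$. After the negative step the shares are $y_ir_i$, and $\sum_iy_ir_i=1$. The pair adds $g_i=y_i(ar_i-b)$ to logit $i$, so

$$y_j''=\frac{y_je^{g_j}}{\sum_iy_ie^{g_i}}.$$

**Numerator.** Using $r_j\ge1+b(\ell-y_j)$ and $a-b=ab\mu$,

$$
g_j\ge ab\,y_j(\mu+\ell-y_j)=(a-b)\ell+ab(y_j-\mu)(\ell-y_j). \tag{6}
$$

**Denominator.** Let $c=(a/b)(1-b\ell)\ge0$. From $y_i=\ell-b^{-1}\log r_i$ and $r\log r\ge r-1$, we get $a(y_ir_i-\ell)\le-c(r_i-1)$. Therefore

$$
e^{g_i-(a-b)\ell}=r_i\,e^{a(y_ir_i-\ell)}\le\psi(r_i),\qquad \psi(r):=re^{-c(r-1)}.
$$

All $r_i$ lie in $(0,e^{b\ell}]$. On this interval,

$$cr\le(a/b)(1-b\ell)e^{b\ell}\le a/b\le2,$$

so $\psi''(r)=c(cr-2)e^{-c(r-1)}\le0$. Jensen's inequality gives $\sum_iy_i\psi(r_i)\le\psi(1)=1$. Thus $\sum_iy_ie^{g_i}\le e^{(a-b)\ell}$, which together with (6) proves (4). ∎

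### A.3. Proofs of Theorem 4.2 and Corollary 4.3

**Floor.** If $y_j\ge\mu$, the exponent in (4) is at least $-ab(y_j-\mu)y_j$. Since $e^x\ge1+x$,

$$y_j''-\mu\ge(y_j-\mu)(1-ab\,y_j^2)\ge0 .$$

**Accuracy.** Let $i$ index a largest bad logit, which remains largest. The first step of a pair gives $z'\propto z\odot e^{bz}$, so $z_i'\ge z_i\ge1/M$. Over the pair, $\zeta_i$ changes by

$$bz_i-az_i'\le-(a-b)/M. \tag{7}$$

By (2), $\bar\theta$ gains $(a-b)/K$. The claim follows from $\Phi(\theta)\ge\bar\theta+\log K$, $\Phi(\zeta)\le\zeta_i+\log M$, and $p\le e^{-\Lambda}$.

**Convergence.** A smallest share remains smallest. If $q>\mu$, then (4) and $\ell\ge1/K\ge q$ give

$$q''\ge q+ab\,q(q-\mu)(1/K-q). \tag{8}$$

So $q$ is nondecreasing over pairs, and the stated contraction follows. Convergence at odd times follows because a step is continuous and fixes $u$.

**Instability.** The multiplier of a pair at $u$ is $(1-b/K)(1+a/K)=1+\frac{ab}{K}(\mu-\frac1K)$, which exceeds one if $\mu>1/K$. ∎

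**The corollary.** Pair $k\ge0$ has $a=1$ and $b=1-\delta_k$, where $\delta_k=1/(2k+2)$. It satisfies (3) with $\mu_k=1/(2k+1)$.

Since $0\le\ell-q\le1$, inequality (4) gives $q''\ge qe^{-\delta_k}$. Hence $q(2k)\ge q(0)(ek)^{-1/2}$ for $k\ge1$, and $q(2k_0)>\mu_{k_0}$ for some $k_0$. From then on (8) applies, with $ab\ge1/2$ and $\mu_k$ decreasing, so $q\to1/K$. Summing (2) and (7), with $\sum_{i<k}\delta_i=\frac12\log k+O(1)$, gives the error bound. ∎

## B. The Speed Limit

### B.1. Proof of Lemma 4.4

Assume $y_1<y_2$, since otherwise $\Gamma=0$. These remain the two smallest shares after the step. Write

$$\Gamma=e^{\bar\theta}D,\qquad D=e^{-\theta_1}-e^{-\theta_2}.$$

The continuous collision flow conserves $D$, as is implicit in Lemma B.11 of Rad et al. (2026a). A discrete step multiplies $e^{\bar\theta}$ by $e^{h/K}$, and multiplies $D$ by

$$R(h)=\frac{y_2e^{-hy_1}-y_1e^{-hy_2}}{y_2-y_1}.$$

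Put $y_1=c-d$ and $y_2=c+d$, so that $0<d<c\le1/K$. Then $R(0)=1$ and $R'(s)=-s\,w(s)$, where

$$w(s)=(c^2-d^2)\,e^{-sc}\,\frac{\sinh(sd)}{sd}.$$

Let $|s|\le1$. Using $1-x\le e^{-x}$ and $\sinh(x)/x\le e^{x^2/6}$,

$$
w(s)\le c^2e^{-sc}\,e^{-d^2/c^2+s^2d^2/6}\le c^2e^{-sc}\le K^{-2}e^{-s/K}.
$$

The last step holds because $c^2e^{-sc}$ increases in $c$ on $[0,1]$. For either sign of $h$, the integral $\int_0^hs\,w(s)\,ds$ is increasing in the function $w$. Hence

$$R(h)\ge1-\int_0^h sK^{-2}e^{-s/K}\,ds=(1+h/K)\,e^{-h/K}.\qquad∎$$

### B.2. Proof of Theorem 4.5

**Upper bound.** Let $\beta=\frac1{2H}\log\frac{K+H}{K-H}\ge1/K$. A concave function lies above its chord, so

$$
\log(1+h/K)\ge\beta(h-v^\star)\qquad(|h|\le H), \tag{9}
$$

with equality at $h=\pm H$. In particular, $0<v^\star<H$.

The AM–GM inequality gives $\Gamma\le1/(Kq)$. Iterating Lemma 4.4 and applying (9),

$$\frac1{Kq(t)}\ge\Gamma(0)\,e^{\beta(S_t-v^\star t)} .$$

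Since $\Gamma(0)>0$, it follows that $S_t\le v^\star t+K\log(1/q(t))+C_1$.

Next, $\Phi(\theta)=\bar\theta-\frac1K\sum_j\log y_j\le\bar\theta+\log(1/q)$ and $\Phi(\zeta)\ge\bar\zeta$. By (2),

$$\Lambda(t)\le(1/K+1/M)S_t+\log(1/q(t))+C_2 .$$

Neither constant depends on the schedule. Combining the two bounds proves the first claim.

**Construction.** Choose a word of $N$ steps $\pm H$ whose mean $v\in(0,v^\star)$ satisfies $(1/K+1/M)v>E$. At the uniform distributions, this word has multiplier $e^{N\beta(v-v^\star)}<1$ in the good block, by equality in (9). In the bad block its multiplier is $\prod_t(1-h_t/M)\in[0,e^{-Nv/M}]$. So the uniform state attracts a neighborhood $U$ under repetition of the word.

To reach $U$, first repeat the pair $(-H,+H)$. Theorem 4.2 with $\mu=0$ gives $y\to u$. Over each pair $\bar\zeta$ is unchanged, and the largest bad logit changes by $H(z_i-z_i')$, which is negative unless $z$ is uniform. The bad logits therefore stay bounded, and their maximum converges. By continuity, its decrement vanishes at every limit point, so $z$ tends to uniform.

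After finitely many pairs the state is in $U$, and we switch to the word. Both blocks then converge to uniform, and (2) gives $\Lambda(t)=(1/K+1/M)vt+O(1)$. ∎

## C. Finite Groups

### C.1. Proof of Proposition 5.1

Set $\xi=ab\mu^2/6$. An empirical distribution function from $n$ samples has uniform error above $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ (Massart, 1990). Each cell mass is a difference of two values of that function. So, given the past, $\|\hat y-y\|_\infty>\xi$ has probability at most $2e^{-n\xi^2/2}$, and similarly for $\hat z$. With probability at least $1-\delta$, all $4N$ empirical distributions are within $\xi$ of their means.

Softmax is $\frac12$-Lipschitz in the sup norm. On this event, each sampled pair therefore ends with logits within $3\xi$ of the mean-field pair from the same state. The shares differ by a factor of at most $e^{6\xi}=e^{ab\mu^2}$.

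Since $\ell\ge4\mu$, inequality (4) gives the following for the mean-field pair:

- If $2\mu\le y_j\le3\mu$, then $y_j''\ge2\mu e^{ab\mu^2}$.
- If $3\mu\le y_j\le4\mu$, then $y_j''\ge3\mu$.
- If $y_j\ge4\mu$, then $y_j''\ge y_j\big(1-(y_j-4\mu)\big)\ge4\mu$.

As $2e^{ab\mu^2}<3$, the sampled pair preserves $q\ge2\mu$.

By (7), the largest bad logit rises by at most $3\xi\le(a-b)/(8K)$ per pair, while $\bar\theta$ gains exactly $(a-b)/K$. The error bound follows as in Appendix A.3. ∎

### C.2. Proof of Theorem 5.2

Work with $x=\theta-(\omega^\top\theta)\mathbf 1$ in the hyperplane $\mathcal H=\{x:\omega^\top x=0\}$. Since $\omega^\top Q\hat y=\gamma$, a step moves $x$ by $h(Q\hat y-\gamma\mathbf 1)$. Put

$$J=\operatorname{Diag}(y)-yy^\top=\nabla^2\Phi,\qquad A=QJQ.$$

The kernel of $A$ is spanned by $\omega$. Thus $A$ has range $\mathcal H$ and is positive definite there.

**Step 1: The diffusion limit.** A pair moves $x$ by $\Delta=hQ(\hat y'-\hat y)$. Here $\hat y'$ is sampled from

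$$\operatorname{softmax}(\theta-hQ\hat y)=y-hJQ\hat y+O(h^2).$$

Since $\operatorname{Cov}(\hat y)=J/n$, we have, uniformly in $x$,

$$
\mathbb E\Delta=-h^2Ay+O(|h|^3),\qquad \mathbb E\Delta\Delta^\top=\frac{2h^2}{n}A+O(|h|^3),\qquad \Delta=O(|h|).
$$

By Taylor expansion, the transition operator $\Pi_h$ of a pair satisfies $\Pi_hf=f+h^2\mathcal Lf+O(|h|^3\|f\|_{C^3})$, where

$$
\mathcal Lf=\frac1n\operatorname{tr}(A\nabla^2f)-(Ay)^\top\nabla f .
$$

This holds for both signs of $h$, so it also covers the bad block.

The operator $\mathcal L$ generates a stochastic differential equation on $\mathcal H$ with drift $-Ay$ and noise matrix $\sqrt{2/n}\,Q(\operatorname{Diag}\sqrt y-y\sqrt y^{\top})$. As functions of $x$, these coefficients and all their derivatives are bounded. Such an equation has a unique global solution, and its semigroup satisfies $\sup_{s\le T}\|P_sf\|_{C^4}<\infty$ for $f\in C_c^\infty$ (Kunita, 1990, Chapter 4). Also, $P_{h^2}f=f+h^2\mathcal Lf+O(h^4\|f\|_{C^4})$. Telescoping gives

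$$
\|\Pi_h^kf-P_{kh^2}f\|_\infty\le C_{f,T}\,|h|\qquad(kh^2\le T,\ f\in C_c^\infty). \tag{10}
$$

This proves convergence in law, with $Y$ the softmax of the solution.

**Step 2: The reversible measure.** The third derivatives of $\Phi$ are symmetric, so

$$
\sum_j\partial_jA_{ij}=\sum_{j,k,l}Q_{ik}\,(\partial_j\partial_k\partial_l\Phi)\,Q_{lj}=\big(Q\,\nabla\operatorname{tr}(JQ)\big)_i .
$$

Because $Q$ has unit diagonal, $\operatorname{tr}(JQ)=1-y^\top Qy$, whose gradient is $-2JQy$. Therefore

$$\operatorname{div}A=-2Ay .$$

Let $\rho=\prod_jy_j^{(n-2)\omega_j}$. Then $\nabla\log\rho=(n-2)(\omega-y)$, and $A\omega=0$ gives

$$\operatorname{div}A+A\nabla\log\rho=-nAy .$$

It follows that

$$
\mathcal Lf=\frac1{n\rho}\operatorname{div}(\rho A\nabla f). \tag{11}
$$

The field $A\nabla f$ is everywhere parallel to $\mathcal H$, so (11) also holds intrinsically on $\mathcal H$.

Softmax maps $\mathcal H$ diffeomorphically onto the open simplex, and takes Lebesgue measure to a multiple of $dy/\prod_jy_j$. Thus $\rho\,dx$ becomes a multiple of

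$$\prod_jy_j^{(n-2)\omega_j-1}\,dy .$$

This measure is finite exactly when every $(n-2)\omega_j$ is positive. Since $\sum_j\omega_j=1$, that means $n\ge3$ and all $\omega_j>0$. In that case, let $\nu$ be the normalization of $\rho\,dx$. Its image is the stated Dirichlet law.

**Step 3: Long-time behavior.** A nonexplosive smooth elliptic diffusion with generator (11) is the heat process of a weighted manifold. Its semigroup is self-adjoint on $L^2(\rho)$, with energy $\frac1n\int\nabla f^\top A\nabla f\,\rho\,dx$ (Grigor'yan, 2009, Chapters 4, 7 and 8).

Let $f\in C_c^\infty$. By the spectral theorem, $P_sf$ converges in $L^2(\rho)$ to the projection of $f$ on the functions of zero energy, which are constant. The limit is $\nu f$ if $\rho$ is integrable, and $0$ otherwise.

The family $\{P_sf\}_{s\ge0}$ is bounded and locally equicontinuous. This follows from Step 1 for $s\le1$, and from interior gradient estimates for parabolic equations for $s\ge1$. The convergence is therefore locally uniform.

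In the integrable case this proves the first claim, and $\nu$ is invariant by symmetry and $P_s1=1$. Otherwise every compact subset of the open simplex has probability tending to zero, which is the second claim. ∎

### C.3. Proof of Theorem 5.3

Call a *block* a choice of Gram matrix with positive weights, a sample size of at least three, and a sign (good or bad). We build one schedule for any countable family of blocks, which covers both assertions. Blocks with one mode need no argument.

For each block, fix countably many test functions in $C_c^\infty(\mathcal H)$ that are dense in $C_0(\mathcal H)$. List the test functions of all blocks in one sequence. Convergence of laws to the probability measure $\nu$ on these functions implies weak convergence.

**The schedule.** Stage $r$ consists of one step $+1/r$, followed by $N_r$ pairs $(-\varepsilon_r,+\varepsilon_r)$. Each step moves $x$ by a bounded multiple of its size. Once the earlier stages are fixed, any run with $\|x(0)\|\le r$ therefore begins these pairs inside a deterministic ball. For the first $r$ test functions, make the following choices in order.

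1. Using Step 3, choose $T_r\ge1$ such that $|P_sf-\nu f|\le1/r$ on that ball for all $s\ge T_r$.
2. Using (10), choose $\varepsilon_r\le1/r$ such that the approximation error is at most $1/r$ up to diffusion time $T_r+1$.
3. Set $N_r=\lceil T_r/\varepsilon_r^2\rceil$.

**Convergence of the shares.** Fix a block, an initial state and a test function $f$. For large $r$, we have $|\mathbb Ef(x)-\nu f|\le2/r$ at the end of stage $r$. So the laws at the ends of stages converge weakly to $\nu$. The single steps $1/r$ vanish, so the law $\nu_r$ at the start of the pairs in stage $r$ also converges to $\nu$.

After $k\le N_r$ pairs of that stage, $\mathbb Ef(x)$ is within $1/r$ of $\nu_rP_{k\varepsilon_r^2}f$. Weak convergence is uniform over a bounded family that is equicontinuous at each point (Ranga Rao, 1962). Since $\nu P_sf=\nu f$,

$$\sup_{s\ge0}|\nu_rP_sf-\nu f|\to0 .$$

States in the middle of a pair differ from the preceding state by $O(\varepsilon_r)$. Hence $x(t)\Rightarrow\nu$ along all times, in both blocks.

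**Accuracy.** We have $\Phi(\theta)=\omega^\top\theta-\sum_j\omega_j\log y_j$ and $\omega^\top\theta(t)=\omega^\top\theta(0)+\gamma S_t$. With the corresponding identities for the bad block,

$$
\Lambda(t)=\text{const}+(\gamma+\gamma')S_t-\sum_j\omega_j\log y_j(t)+\sum_i\omega_i'\log z_i(t).
$$

The last two sums converge in law, and so are tight. Since $\sum_r1/r=\infty$, we have $S_t\to\infty$. Therefore $\Lambda(t)\to\infty$ and $p(t)\to0$ in probability. ∎
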